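\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Propos}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Exam}{Example}
\newtheorem{Rema}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{Set Operations on Spectrahedral Shadows from One Linear Matrix Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Set-based estimation and reachability analysis need sets that can be transformed without loss. Wang, Qiu, Yao and Lam stated that nine operations on spectrahedral shadows can be performed exactly in polynomial time, and treated them one at a time. We replace the separate constructions by one linear matrix inequality, which is assembled by copying the input and changing signs. It yields affine maps, affine inverse maps, Minkowski sums, intersections, Cartesian products, conic and convex hulls of nonempty sets, and Minkowski-Firey $L_p$ sums of sets containing the origin, for rational $p\ge1$ or $p=\infty$. No set is assumed bounded or closed. The ninth claim, on polytopic maps, is false as stated, because the image can be nonconvex. Our formula gives the convex hull of the image, and hence the image itself whenever that is a spectrahedral shadow.
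\end{abstract}

\section{Introduction}
In state estimation, reachability analysis and fault diagnosis, a set of possible states is repeatedly mapped, added to other sets and intersected with measurement data. Representations such as constrained zonotopes \cite{scott} and ellipsotopes \cite{kousik} were designed to make these steps exact. Wang, Qiu, Yao and Lam \cite{wqyl} proposed \textit{spectrahedral shadows}, the projections of solution sets of linear matrix inequalities (LMIs), for the same purpose. Their main result \cite[Section III-A]{wqyl} is that nine set operations on this class have exact formulas computable in polynomial time. This paper gives a short proof of that result, with one necessary correction.

\subsection{Existing Constructions}
Closure under affine maps and their inverses, sums, intersections and products belongs to the standard calculus of LMIs \cite{bn,nem}. Helton and Nie \cite{hn} represented convex hulls of unions by homogenizing the LMIs, which is exact for bounded sets. Netzer and Sinn \cite{ns} removed the boundedness assumption by adding blocks that force a vector to vanish with its weight. They treat the conic hull first, and reach the convex hull by embedding the sets in a higher dimension, taking conic hulls, adding and slicing. This is the simplest treatment of the two hulls that we know.

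The only treatment of all nine operations that we know is \cite{wqyl}. There, the linear map is split into three maps by a singular value decomposition (SVD). The $L_p$ sum requires two semidefinite programs (SDPs) to recenter the operands, and a tower of LMIs whose size is exponential in the bit length of $p$. The conic hull is handled by limit and recession arguments, and the convex hull is quoted from \cite{hn}.

\subsection{Overview}
We let the weights of a Minkowski combination be variables of the LMI, ranging over an arbitrary spectrahedral shadow in the nonnegative orthant. The operations then differ only in the data inserted into one formula. The paper is organized as follows.
\begin{enumerate}
\item Section \ref{sec:ops} verifies the formula (Proposition \ref{prop:main}), builds the weights for rational $p$ (Lemma \ref{lem:power}), and reads off the operations from a table (Theorem \ref{thm:main}).
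\item Section \ref{sec:examples} shows that the polytopic claim of \cite{wqyl} fails, and that its $L_p$ formula can be inexact for unbounded sets.
\item Section \ref{sec:conv} deduces the conversions from other set representations.
\item Section \ref{sec:size}, which the main proof does not use, recovers the matrix sizes of \cite{wqyl}.
\end{enumerate}
The set validations and approximate order reductions of \cite{wqyl} are separate results and are not treated here. Compared with the earlier proofs, ours has two features.
\begin{enumerate}
\item (One verification) No operation is built by composing others. The only fact about matrices that we use is the Schur complement. There is no SVD, SDP, recentering or limit argument.
\item (No boundedness assumption) The same verification covers unbounded and non-closed sets. The $L_p$ sum also becomes polynomial in the bit length of $p$.
\end{enumerate}

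The ingredients are known. Combinations with a set of weights are the $M$-combinations of Gardner, Hug and Weil \cite{ghw}, which extend a construction of Protasov \cite{protasov} and are known to include $L_p$ sums. The treatment of zero weights is that of Netzer and Sinn \cite{ns}; for the conic hull alone, our argument is theirs. The halving step in Lemma \ref{lem:power} is due to Morenko, Vinel, Yu and Krokhmal \cite{morenko}, and is applied to rational powers as in \cite[Algorithm 1]{jwang}. Our contribution is the single formula that combines them. Everything we use from these papers is proved below.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $X\succeq0$ for positive semidefiniteness, and $\Delta_h=\{t\in\R^h: t\ge0,\ \sum_i t_i=1\}$. By convention, $0^0=1$. For sets, $X\oplus Y$ is the Minkowski sum, $TX$ is the image under a matrix or scalar $T$, and $\overline X$ is the closure.

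As in \cite{wqyl}, the conic hull is $\cone(X)=\bigcup_{t\ge0}tX$. For $X,Y$ containing the origin and $1\le p\le\infty$, the Minkowski-Firey $L_p$ sum in the sense of \cite{lyz} is
\begin{equation}\label{eq:lp}
X+_pY=\bigcup_{t\in\Delta_2}\big(t_1^{\theta}X\oplus t_2^{\theta}Y\big),\qquad \theta=1-\frac1p .
\end{equation}
For a matrix polytope $\bT=\conv\{T_1,\dots,T_h\}$, the polytopic map is $\bT(X)=\{Tx: T\in\bT,\ x\in X\}$.

\subsection{Computational Model}
Matrices are stored as lists of nonzero entries. The input length $N$ is the number of these entries plus the sum of the dimensions and matrix sizes that describe the input. Copying an entry and performing an arithmetic operation each take unit time.

\section{Spectrahedral Shadows}
\begin{Def}
A set $\cS\subseteq\R^n$ is a \textit{spectrahedral shadow} of \textit{size} $s$ and \textit{lifted dimension} $m$ if
\[
\cS=\{x:\ \exists\,y\in\R^m,\ L(1,x,y)\succeq0\},
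\]
where $L(t,x,y)=t\Lambda+\sum_j x_jA_j+\sum_j y_jB_j$ and $\Lambda,A_j,B_j$ are real symmetric $s\times s$ matrices.
\end{Def}

Such a set is convex. Several LMIs form one LMI when placed along a block diagonal. Hence any finite system of LMIs defines a spectrahedral shadow, once all but the chosen variables are regarded as lifted.

We use one auxiliary block. For scalars $t,r$ and a vector $v$, let
\[
K(t,v,r)=\begin{bmatrix}t&v^T\\ v&rI\end{bmatrix}.
\]
By the Schur complement if $r>0$, and directly otherwise,
\begin{equation}\label{eq:K}
K(t,v,r)\succeq0\iff t\ge0,\ r\ge0,\ \|v\|^2\le tr .
\end{equation}
In particular, $K(0,v,0)\succeq0$ expresses the equation $v=0$.

\subsection{Set Operations}\label{sec:ops}
\subsubsection{The common formula}
We begin with the construction from which every operation will be obtained.

\begin{Propos}[Weighted combination]\label{prop:main}
Let $\cS_i\subseteq\R^{n_i}$, $1\le i\le h$, be nonempty spectrahedral shadows given by $L_i$, and let $\cW\subseteq[0,\infty)^h$ be a spectrahedral shadow. Let $T_i\in\R^{k\times n_i}$, and let $f$ be an affine map into $\R^k$. Then
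\[
\cZ=\{z:\ \exists\,w\in\cW,\ f(z)\in w_1T_1\cS_1\oplus\dots\oplus w_hT_h\cS_h\}
\]
is a spectrahedral shadow. Namely, $z\in\cZ$ iff there are $w\in\cW$, vectors $x^i,y^i$ and a scalar $r$ such that
\begin{subequations}\label{eq:main}
\begin{align}
L_i(w_i,x^i,y^i)&\succeq0,\quad 1\le i\le h,\label{eq:a}\\
K(w_i,x^i,r)&\succeq0,\quad 1\le i\le h,\label{eq:b}\\
K\Big(0,\,f(z)-\sum\nolimits_iT_ix^i,\,0\Big)&\succeq0.\label{eq:c}
\end{align}
\end{subequations}
If $\cW\subseteq(0,\infty)^h$, the sets $\cS_i$ may be empty. The LMI is obtained in time linear in the length of these data.
\end{Propos}

\begin{IEEEproof}
Suppose $f(z)=\sum_iw_iT_i\xi^i$ with $w\in\cW$ and $L_i(1,\xi^i,\eta^i)\succeq0$. Put $x^i=w_i\xi^i$, $y^i=w_i\eta^i$ and $r=\max_iw_i\|\xi^i\|^2$. Then \eqref{eq:a} holds by linearity of $L_i$, and \eqref{eq:b} and \eqref{eq:c} hold by \eqref{eq:K}.

Conversely, suppose \eqref{eq:main} holds with $w\in\cW$. If $w_i>0$, dividing \eqref{eq:a} by $w_i$ gives $x^i\in w_i\cS_i$. If $w_i=0$, then \eqref{eq:b} gives $x^i=0\in w_i\cS_i$; only here is nonemptiness used. Since $f(z)=\sum_iT_ix^i$ by \eqref{eq:c}, we get $z\in\cZ$.

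\textit{Complexity:} The system consists of \eqref{eq:main} and the LMI of $\cW$. Each input coefficient is copied at most twice, possibly negated, and $\mathcal O(\sum_i n_i+h)$ entries equal to $1$ are added.
\end{IEEEproof}

\subsubsection{Weights for the $L_p$ sum}
The following lemma is needed for this operation only.

\begin{Lem}[Rational powers]\label{lem:power}
Let $\theta=a/d$ with integers $0\le a\le d$, $d\ge1$, and let $l=\lceil\log_2d\rceil$. The set $\{(t,w): t\ge0,\ 0\le w\le t^\theta\}$ is a spectrahedral shadow of size $3l+3$ and lifted dimension $l$, with coefficients in $\{0,\pm1\}$. It is obtained in $\mathcal O(l+1)$ time.
\end{Lem}

\begin{IEEEproof}
Impose $t,w\ge0$. Then $w\le t^\theta$ is equivalent to $w^{2^l}\le t^a\,1^{d-a}\,w^{2^l-d}$, both being true for $w=0$. This inequality has the form
\begin{equation}\label{eq:three}
w^{2^l}\le u_1^\alpha u_2^\beta u_3^\gamma,\qquad \alpha+\beta+\gamma=2^l,
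\end{equation}
with all $u_j\ge0$ and nonnegative integer exponents. For $l=0$, \eqref{eq:three} is linear. For $l\ge1$, two of the exponents have the same parity. Relabel so that these are $\alpha\le\beta$; then $\gamma$ is even. Take square roots in \eqref{eq:three}. By \eqref{eq:K}, the result holds iff some $g$ satisfies
\[
g\ge0,\quad K(u_1,g,u_2)\succeq0,\quad w^{2^{l-1}}\le g^\alpha u_2^{(\beta-\alpha)/2}u_3^{\gamma/2},
\]
because the best choice is $g=\sqrt{u_1u_2}$. The last inequality is \eqref{eq:three} with $l-1$ in place of $l$, so we can repeat.

\textit{Complexity:} Each of the $l$ steps takes constant time and adds one variable and three rows. The other three rows are $t\ge0$, $w\ge0$ and the final linear inequality.
\end{IEEEproof}

It follows that, for rational $\theta\in[0,1]$,
\[
\cW^h_\theta=\{w\in\R^h:\ \exists\,t\in\Delta_h,\ 0\le w_i\le t_i^\theta\ \text{for all } i\}
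\]
is a spectrahedral shadow, obtained in $\mathcal O(h(l+1))$ time.

\subsubsection{The nine operations}
It remains to choose the data in Proposition \ref{prop:main}. In Table \ref{tab:ops}, $J_1$ and $J_2$ are the embeddings $x\mapsto(x,0)$ and $x\mapsto(0,x)$. In rows 1, 2, 7 and 9, every $\cS_i$ equals $\cS$.

\begin{table}[!t]
\centering
\caption{The data inserted into Proposition \ref{prop:main}.}
\label{tab:ops}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cllll}
\toprule
 & Set $\cZ$ & $f(z)$ & Matrices $T_i$ & $\cW$\\
\midrule
1 & $T\cS+b$ & $z-b$ & $T$ & $\{1\}$\\
2 & $\{z:Tz+b\in\cS\}$ & $Tz+b$ & $I$ & $\{1\}$\\
3 & $\cS_1\oplus\cS_2$ & $z$ & $I,\,I$ & $\{(1,1)\}$\\
4 & $\cS_1\cap\cS_2$ & $(z,z)$ & $J_1,\,J_2$ & $\{(1,1)\}$\\
5 & $\cS_1\times\cS_2$ & $z$ & $J_1,\,J_2$ & $\{(1,1)\}$\\
6 & $\cS_1+_p\cS_2$ & $z$ & $I,\,I$ & $\cW^2_{1-1/p}$\\
7 & $\cone(\cS)$ & $z$ & $I$ & $[0,\infty)$\\
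8 & $\conv(\cS_1\cup\cS_2)$ & $z$ & $I,\,I$ & $\Delta_2$\\
9 & $\conv\bT(\cS)$ & $z$ & $T_1,\dots,T_h$ & $\Delta_h$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Thm}[Set operations]\label{thm:main}
Let $\cS,\cS_1,\cS_2$ be spectrahedral shadows of compatible dimensions, not necessarily bounded or closed. In row 6 of Table \ref{tab:ops}, assume that $0\in\cS_1\cap\cS_2$ and that $p\ge1$ is rational or infinite. In rows 7--9, assume that the operands are nonempty. Then each of the nine sets is a spectrahedral shadow, represented exactly by \eqref{eq:main} with the listed data.

The construction takes $\mathcal O(N)$ time in rows 1--5, 7 and 8, and $\mathcal O(hN)$ time in row 9. In row 6 it takes $\mathcal O(N+\log d)$ time, where $d$ is the denominator of $1-1/p$.
\end{Thm}

\begin{IEEEproof}
Every listed $\cW$ is a polyhedron or is given by Lemma \ref{lem:power}, so Proposition \ref{prop:main} applies. We only have to identify $\cZ$. Rows 1--5 and 7 are the definitions of the operations.

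For row 6, let $\theta=1-1/p$. The set $\cW^2_\theta$ contains the weights $(t_1^\theta,t_2^\theta)$ of \eqref{eq:lp}. Smaller weights add no points, since $0\le w_i\le t_i^\theta$ implies $w_i\cS_i\subseteq t_i^\theta\cS_i$ for a convex set containing the origin.

For rows 8 and 9, recall that nonempty convex sets $X_i$ satisfy
\[
\conv\Big(\bigcup\nolimits_iX_i\Big)=\bigcup\nolimits_{w\in\Delta_h}\big(w_1X_1\oplus\dots\oplus w_hX_h\big),
\]
as one sees by grouping the terms of a convex combination. This is row 8. It also gives row 9, because
\[
\bigcup\nolimits_iT_i\cS\subseteq\bT(\cS)\subseteq\conv\Big(\bigcup\nolimits_iT_i\cS\Big).
\]

\textit{Complexity:} The bounds follow from Proposition \ref{prop:main} and Lemma \ref{lem:power}. Row 9 uses $h$ copies of $\cS$.
\end{IEEEproof}

\begin{Rema}
Each nonzero output coefficient is, up to sign, $1$ or an input coefficient, and the integers in Lemma \ref{lem:power} have at most $l+1$ bits. Hence, for rational data, the construction is also polynomial in the bit model. Copying is free in the cost model of \cite{wqyl}. In that model, only the negation of $b$ and the $T_i$ and the steps of Lemma \ref{lem:power} are charged.
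\end{Rema}

\subsection{Two Corrections}\label{sec:examples}
Proposition 8 of \cite{wqyl} asserts that some spectrahedral shadow has the same closure as $\bT(\cS)$, and equals $\bT(\cS)$ if $\cS$ is bounded or contains the origin. Both assertions can fail, so the convex hull in row 9 cannot be omitted.

\begin{Exam}[Polytopic map]\label{ex:poly}
Let $\cS=[-1,1]$, $T_1=[1,\,0]^T$ and $T_2=[0,\,1]^T$. Then
\[
\bT(\cS)=\{(\lambda x,(1-\lambda)x):\ 0\le\lambda\le1,\ |x|\le1\}.
\]
This compact set contains $(1,0)$ and $(0,-1)$. It does not contain their midpoint, whose coordinates have opposite signs. Thus no convex set equals $\bT(\cS)$ or has the same closure.
\end{Exam}

The proof in \cite{wqyl} identifies the points $\sum_iw_iT_ix$, which share one $x\in\cS$, with the points $\sum_iw_iT_ix^i$, and the latter form $\conv\bT(\cS)$. Row 9 retains all that is true in the claim. It equals $\bT(\cS)$ whenever $\bT(\cS)$ is convex, and it has the same closure whenever $\overline{\bT(\cS)}$ is convex.

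For the $L_p$ sum, the closure statement of \cite{wqyl} is true by Theorem \ref{thm:main}. However, the formula in \cite[Proposition 6]{wqyl} has no counterpart of \eqref{eq:b}, and can therefore be too large.

\begin{Exam}[$L_p$ sum]
Let $\cS_1=[0,\infty)\times\{0\}$, $\cS_2=\{0\}\times[0,1]$ and $p=2$. In \eqref{eq:lp}, a second coordinate equal to $1$ forces $t_1=0$, so $(1,1)\notin\cS_1+_2\cS_2$. Represent $\cS_1$ by $L_1=\mathrm{diag}(x_1,x_2,-x_2)$. Without \eqref{eq:b}, the choice $w=(0,1)$, $x^1=(1,0)$, $x^2=(0,1)$ is feasible and produces $(1,1)$.
\end{Exam}

\subsection{Conversion from Other Set Representations}\label{sec:conv}
The same lemma also describes $p$-norm balls, which gives the conversions of \cite[Section III-C]{wqyl}.

\begin{Coro}
H-polyhedrons, ellipsoids, zonotopes, constrained zonotopes, and ellipsotopes with rational or infinite $p\ge1$ can be converted exactly to spectrahedral shadows in polynomial time.
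\end{Coro}

\begin{IEEEproof}
The system $Ax\le b$ is a diagonal LMI. For $Q\succ0$, the Schur complement turns $(x-c)^TQ^{-1}(x-c)\le1$ into
\[
\begin{bmatrix}1&(x-c)^T\\x-c&Q\end{bmatrix}\succeq0.
\]
An ellipsotope is an affine image of a set
\[
\{\xi:\ A\xi=b,\ \|\xi_J\|_p\le1\ \text{for all } J\in\mathcal J\},
\]
where $\xi_J$ is the subvector indexed by $J$. Zonotopes and constrained zonotopes have this form with $p=\infty$. Now $\|\xi_J\|_p\le1$ iff $-w\le\xi_J\le w$ for some $w\in\cW^{|J|}_{1/p}$. Row 1 of Table \ref{tab:ops} completes the proof.
\end{IEEEproof}

\section{Exact Size Reduction}\label{sec:size}
The blocks \eqref{eq:b} and \eqref{eq:c} make our LMI larger than the specialized ones of \cite{wqyl}. This section shows that the difference can be removed. Let $\rho=\mathrm{rank}\,[T_1\ \cdots\ T_h]$, and put $\delta=k-\rho+1$ if $\rho<k$ and $\delta=0$ otherwise.

\begin{Propos}[Removing blocks]\label{prop:size}
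Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item The blocks \eqref{eq:b} can be deleted without changing $\cZ$ in rows 1--5, in rows 6--9 if the operands are bounded, and in row 7 if $0\in\cS$.
\item In rows 6--9, deleting \eqref{eq:b} always gives a set between $\cZ$ and $\overline\cZ$.
\item In polynomial time, $\rho$ lifted variables can be eliminated and \eqref{eq:c} reduced to size $\delta$.
\end{enumerate}
\end{Propos}

\begin{IEEEproof}
1) The blocks \eqref{eq:b} were used only when $w_i=0$, which does not occur in rows 1--5. If $w_i=0$, then \eqref{eq:a} and linearity give $\xi+\lambda x^i\in\cS_i$ for all $\xi\in\cS_i$ and $\lambda\ge0$. For bounded $\cS_i$, this forces $x^i=0$. In row 7 with $0\in\cS$, it gives $z=x^1\in\cS\subseteq\cone(\cS)$.

2) The system without \eqref{eq:b} is convex and has a solution with all $w_i>0$. Hence each of its solutions is a limit of solutions with all $w_i>0$, and these satisfy \eqref{eq:b} for large $r$.

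3) Gaussian elimination solves $f(z)=\sum_iT_ix^i$ for $\rho$ coordinates of $(x^1,\dots,x^h)$, which we substitute. It leaves $k-\rho$ equations in $z$ alone, which occupy a block $K(0,\cdot,0)$ of size $\delta$.
\end{IEEEproof}

Apply these reductions, substitute the constant weights, and eliminate one coordinate of each simplex. For operands of sizes $s,s_i$ and lifted dimensions $m,m_i$, and with $n$ the ambient dimension of the operands, the result is Table \ref{tab:size}. Outside row 6, no entry exceeds the corresponding value in \cite{wqyl}. For rows 1 and 9, this follows from $\delta\le2(k-\rho)$ and $\mathrm{rank}\,T_i\le\rho\le k$. In row 6, the term $\mathcal O(1+\log d)$ replaces a term of order $d$.

\begin{table}[!t]
\centering
\caption{Sizes after the reductions of Proposition \ref{prop:size}.}
\label{tab:size}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cll}
\toprule
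Row & Size & Lifted dimension\\
\midrule
1 & $s+\delta$ & $m+n-\rho$\\
2 & $s$ & $m$\\
3 & $s_1+s_2$ & $m_1+m_2+n$\\
4, 5 & $s_1+s_2$ & $m_1+m_2$\\
6 & $s_1+s_2+\mathcal O(1+\log d)$ & $m_1+m_2+n+\mathcal O(1+\log d)$\\
7 & $s+1$ & $m+1$\\
8 & $s_1+s_2+2$ & $m_1+m_2+n+1$\\
9 & $h(s+1)+\delta$ & $h(m+n+1)-1-\rho$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The set operations of \cite{wqyl} are instances of one weighted combination, whose LMI is written down directly from the input. This proves eight of them exact and polynomial, under the hypotheses of Theorem \ref{thm:main} and without boundedness or closedness. For the ninth, the polytopic map, it gives the convex hull of the image, which by Example \ref{ex:poly} is the most that a convex representation can provide in general. Any further operation whose weights form a spectrahedral shadow in the nonnegative orthant is covered by the same proof.

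\end{document}
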